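\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\T}{\mathcal{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{How Much Information Is Needed to Compare Supervisor Reductions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Supervisor reduction makes a supervisor easier to read by merging its states along a control cover, and a designer who holds two control equivalent supervisors would like to know which one reduces further. In a 2016 preprint, Su proposed to compare the enabling, disabling and marking information at the states reached by each closed-loop string, and stated that the finer of two normal supervisors never has the larger minimum control cover. We show that this statement fails by the largest possible factor: for every $n$ divisible by six, two normal $n$-state supervisors with identical information can have minimum covers of sizes $n$ and $2$. We then determine how much must be added to repair it. We allow additional tests, each recording whether a state is reached by some closed-loop string of a given language, compare the sets of passed tests by inclusion, and continue the comparison for $\ell$ events beyond the closed loop. For normal control equivalent supervisors with at most $n$ states, the minimum cover of the finer one exceeds that of the other by a factor of at most $\max\{1,n^2/(n+\ell)\}$. On one fixed four-state plant this bound is attained up to a constant factor, for all large $n$, all $\ell$, and every family of at most $2^{\mu n}$ tests, where $\mu>0$ is an absolute constant. Hence on this plant a valid comparison of this kind needs lookahead $\Omega(n^2)$ or $2^{\Omega(n)}$ tests. Either lookahead $O(n^2)$ or $2^{O(n)}$ tests suffices.
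\end{abstract}

\section{Introduction}
Supervisory control theory \cite{RW87} produces supervisors that are correct by construction, but often too large for a designer to inspect. Vaz and Wonham \cite{VW86} showed how to shrink a supervisor by grouping its states into the cells of a control cover, a relative of the closed covers of Paull and Unger \cite{PU59}. Su and Wonham \cite{SW04} relaxed this concept, gave a polynomial-time reduction algorithm, and proved that finding a minimum supervisor is NP-hard. Whittaker and Rudie \cite{WR08} brought several reduction methods under one relation between control agents.\\

The outcome of reduction depends on the supervisor that we start with. Su \cite{Su16} asked what information is responsible for this dependence. He ordered control equivalent supervisors by \emph{fineness}, which compares four pieces of information at the states reached by the same closed-loop string. Theorem 4 of \cite{Su16} states that the finer of two normal supervisors has a minimum control cover that is no larger. We call this statement the \emph{monotonicity claim}. It is attractive because it uses a fixed number of bits per state and looks only at behavior that can actually occur. Classical state inclusion \cite{PU59}, in contrast, compares two machines on all strings that the first one can read.\\

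In this paper we address two questions: (1) \textbf{Q1:} how much does fineness say about the size of a minimum control cover, and (2) \textbf{Q2:} how much information does an order of this kind need for the monotonicity claim to hold? For \textbf{Q1} we show that the claim is false. On a seven-state plant there are normal $n$-state supervisors, for every $n$ divisible by six, that are each finer than the other and differ in three transitions. One reduces to two states and the other cannot be reduced at all.

For \textbf{Q2} we consider two remedies, separately and together. The first is to store more information at each state. Su's information records whether a state is reached by some string of certain fixed sublanguages of the closed loop, so we allow arbitrary further sublanguages, called \emph{tests}. The second is to continue the comparison for $\ell$ events after leaving the closed loop, called \emph{lookahead}. For normal control equivalent supervisors with at most $n$ states, we show that the monotonicity claim can fail by a factor of at most
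\[\max\Big\{1,\frac{n^2}{n+\ell}\Big\}.\]
Our main result is a lower bound that matches this up to a constant factor, on one fixed four-state plant, for all large $n$ and all $\ell$. It holds for every family of at most $2^{\mu n}$ tests, where $\mu>0$ is a constant, even if the tests are nonregular and depend on $n$ and $\ell$. On the other hand, $2^{O(n)}$ tests restore the claim with no lookahead. Thus each remedy works alone, at quadratic or exponential cost respectively, and smaller amounts of the two cannot be combined to the same effect.\\

Su and Wonham later published the theory \cite{SW18a}, \cite{SW18b}, with a preorder called leanness. We have not compared its exact definition with that of \cite{Su16}, so we assert the counterexample only for the order of \cite{Su16}, which is restated in Section II. The answer to \textbf{Q2} does not depend on this point.

Several of our tools are borrowed. That unlimited lookahead suffices is the classical inclusion argument, and our bound on the lookahead is the product counting familiar from conformance testing \cite{Ch78}, \cite{PY05}. It is also well known in that field that exercising every transition can miss a wrong target state. The lower bound uses \v{C}ern\'y's automaton \cite{Ce64} and a large family of almost uncorrelated permutation automata, to which we apply a second moment argument in the style of statistical query lower bounds \cite{BFJ94}. Giapitzakis et al.\ \cite{GFNL25} constructed such families over growing alphabets. We need a fixed alphabet and words of linear length, and obtain them from expanders, in the spirit of Pisier's separated families of quantum expanders \cite{Pi14}.\\

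Section II recalls the definitions. Section III gives the counterexample. Section IV describes information that is sufficient for the monotonicity claim, and Section V proves the matching lower bound. Section VI concludes.

\section{Preliminaries on control covers and fineness}
We follow \cite{Su16}. Automata are deterministic, finite and reachable, with partial transition maps over a common alphabet $\Sigma$. We write $|S|$ for the number of states of $S$, $L(S)$ and $L_m(S)$ for its closed and marked behaviors, $\overline{L}$ for the prefix closure of $L$, and $\epsilon$ for the empty string. For $S=(Z,\Sigma,\delta,z_0,Z_m)$ we abbreviate $\delta(z_0,s)$ to $\delta(s)$, and say that $s$ \emph{reaches} this state. The notation $\delta(z,\sigma)!$ means that the transition is defined.

A supervisor $S$ of a plant $G$ is \emph{feasible} if every uncontrollable event is defined at every state, and strings of $L(S)$ with the same observation reach the same state. Its closed-loop behaviors are
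\[K=L(G)\cap L(S),\qquad K_m=L_m(G)\cap L_m(S).\]
Supervisors with the same pair $(K,K_m)$ are \emph{control equivalent}. A supervisor is \emph{normal} if each of its transitions is used by a string of $K$ and each marker state is reached by a string of $K_m$. In particular, each state of a normal supervisor is reached by a string of $K$. Given $G$ and $(K,K_m)$, let $\N$ be the set of normal feasible supervisors with these closed-loop behaviors.\\

The information at a state $z$ consists of
\begin{itemize}
\item the enabled events $En(z):=\{\sigma\mid\delta(z,\sigma)!\}$,
\item the disabled events $D(z):=\{\sigma\notin En(z)\mid(\exists s)\,s\sigma\in L(G)\wedge\delta(s)=z\}$,
\item the indicator $M(z)$, which is true iff a string of $K_m$ reaches $z$,
\item the indicator $T(z)$, which is true iff a string of $L_m(G)$ reaches $z$.
\end{itemize}
States $z$ and $z'$ are \emph{consistent} if $En(z)\cap D(z')=En(z')\cap D(z)=\varnothing$, and $T(z)=T(z')$ implies $M(z)=M(z')$.\\

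\begin{definition}\textnormal{A \emph{control cover} on $S$ is a family of nonempty \emph{cells} $Z_i\subseteq Z$ with union $Z$ such that
\begin{enumerate}
\item any two states in a cell are consistent,
\item for every cell $Z_i$ and event $\sigma$, some cell contains $\{\delta(z,\sigma)\mid z\in Z_i\wedge\delta(z,\sigma)!\}$.
\end{enumerate}
The \emph{cover number} $\chi(S)$ is the least number of cells in a control cover on $S$.\hfill$\Box$\\}\end{definition}

Thus $\chi(S)$ is the size of the best reduction of $S$. By induction on the length of a string, Definition 1 gives the following \emph{separation rule}: if one string leads two states to two inconsistent states, then the original states share no cell. This string need not be possible in the plant.\\

For $S_1,S_2\in\N$ we distinguish the components of the two supervisors by subscripts. In \cite{Su16}, $S_1$ is \emph{finer} than $S_2$, written $S_1\preceq S_2$, if for all $s\in K$ the states $z_1=\delta_1(s)$ and $z_2=\delta_2(s)$ satisfy
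\[En_1(z_1)\subseteq En_2(z_2),\quad D_1(z_1)\subseteq D_2(z_2),\quad M_1(z_1)\Rightarrow M_2(z_2),\quad T_1(z_1)\Rightarrow T_2(z_2).\]
The monotonicity claim is that $S_1\preceq S_2$ implies $\chi(S_1)\leq\chi(S_2)$.

\section{Information that fails to determine reduction}
Consider the following plant over $\{a,b,c\}$, where all events are observable and only $c$ is controllable. Its states are the initial state $x_0$ and the pairs $(\sigma,j)\in\{a,b\}\times\Z_3$, all marked. For $\sigma\in\{a,b\}$, the event $\sigma$ leads from $x_0$ to $(\sigma,1)$ and from $(\sigma,j)$ to $(\sigma,j+1)$. The event $c$ is selflooped at $x_0$, $(a,0)$ and $(b,0)$. So the plant commits to one of two operations, repeats it, and offers $c$ whenever the number of operations is divisible by three. The control objective is to allow $c$ exactly when this number is divisible by six, with $K_m=K$.\\

\begin{theorem}\textnormal{For this plant and closed loop, and every positive multiple $n$ of six, there are $S_1,S_2\in\N$ with $n$ states each such that $S_1\preceq S_2$ and $S_2\preceq S_1$, but $\chi(S_1)=n$ and $\chi(S_2)=2$.\hfill$\Box$}\end{theorem}
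Proof: Both supervisors have state set $\Z_n$, initial state $0$, and all states marked. In both, $a$ leads from $i$ to $i+1$, and $c$ is selflooped at the multiples of six and undefined elsewhere. In $S_2$ the event $b$ acts as $a$ does. In $S_1$ it acts as the cycle
\[0\to2\to1\to3\to4\to\cdots\to n-1\to0.\]

1. After $m$ operations of one kind, $S_2$ is at $m\bmod n$. So is $S_1$, except that the states $1$ and $2$ are exchanged when the operation is $b$. The plant does not offer $c$ at those times. Hence both supervisors achieve the objective. They are feasible, and they are normal because the strings $a^n$, $b^n$ and $a^{6j}c$ use all transitions.

In both supervisors, $En(i)=\{a,b,c\}$ if $i\equiv0\pmod 6$ and $En(i)=\{a,b\}$ otherwise. Likewise $D(i)=\{c\}$ if $i\equiv3\pmod 6$ and $D(i)=\varnothing$ otherwise. The indicators $M$ and $T$ are true everywhere. The states $1$ and $2$ carry the same information, so $S_1\preceq S_2$ and $S_2\preceq S_1$.

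2. The even states and the odd states form a control cover on $S_2$. Since $0$ and $3$ are inconsistent, $\chi(S_2)=2$.

3. In $S_1$ the string $ba^{n-1}$ acts as the 3-cycle $(0\;1\;2)$. Its conjugates by powers of $a$ are the 3-cycles $(i\;\,i{+}1\;\,i{+}2)$, which generate the alternating group. This group is 2-transitive, so any two distinct states are led to $0$ and $3$ by some string over $\{a,b\}$. By the separation rule, every cell is a singleton. Hence $\chi(S_1)=n$.\hfill$\blacksquare$\\

No larger ratio is possible for $n$-state supervisors. Indeed, if one member of $\N$ has cover number $1$, then no event is both enabled and disabled in the closed loop, and $K_m$ is either empty or $K\cap L_m(G)$. Every member of $\N$ then has cover number $1$.

The example also locates the gap in \cite{Su16}. The proof there carries each cell of $S_2$ over to $S_1$ along closed-loop strings. Here this produces the odd states together with $2$, and the even states together with $1$. The event $a$ maps the first set to one containing both $0$ and $3$. The offending transition from $2$ to $3$ is used in the closed loop, but not after the string $b$ that put $2$ in this cell. This is Case 2 of that proof. Adding the strings outside $L(G)$ to every cell, as is done there, does not help, because such strings reach both $0$ and $3$.

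\section{Information that is sufficient for monotonicity}
We now strengthen the order. A \emph{test} is any language $R\subseteq K$, and a state \emph{passes} $R$ if some string of $R$ reaches it. The \emph{basic tests} come in opposite pairs, one for each $\sigma\in\Sigma$ and one for marking:
\begin{align*}
R_\sigma^+&:=\{s\in K\mid s\sigma\in K\}, & R_\sigma^-&:=\{s\in K\mid s\sigma\in L(G)\setminus K\},\\
R_m^+&:=K_m, & R_m^-&:=(K\cap L_m(G))\setminus K_m.
\end{align*}
In a normal supervisor, $z$ passes $R_\sigma^+$ iff $\sigma\in En(z)$, and passes $R_\sigma^-$ iff $\sigma\in D(z)$. It passes $R_m^+$ iff $M(z)$ holds, and passes $R_m^-$ iff $T(z)$ holds and $M(z)$ does not. Therefore two states are inconsistent exactly when they pass opposite basic tests.

A \emph{test family} $\T$ is a finite set of tests that includes the basic ones. Let $I(z)\subseteq\T$ be the set of tests passed by $z$. Further tests can record, for instance, the plant states that are possible at $z$, the possible states of any finite monitor, or the possible recent histories and short closed-loop futures.\\

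\begin{definition}\textnormal{Let $\T$ be a test family, $\ell\geq0$ an integer, and $S_1,S_2\in\N$. We write $S_1\preceq_{\T,\ell}S_2$ if, for all $s\in K$ and $t\in\Sigma^*$ with $|t|\leq\ell$ and $st\in L(S_1)$, we have $st\in L(S_2)$ and $I_1(\delta_1(st))\subseteq I_2(\delta_2(st))$.\hfill$\Box$\\}\end{definition}

This preorder becomes more demanding as $\T$ or $\ell$ grows, and it always implies $S_1\preceq S_2$. With only the basic tests and $\ell=0$, it coincides with $\preceq$ whenever $K_m=K\cap L_m(G)$, as in all our examples. We measure the failure of the monotonicity claim by
\[\rho(n,\T,\ell):=\max\Big\{\frac{\chi(S_1)}{\chi(S_2)}\;\Big|\;S_1,S_2\in\N,\ |S_1|,|S_2|\leq n,\ S_1\preceq_{\T,\ell}S_2\Big\},\]
where $n$ is at least the size of a smallest member of $\N$. Taking $S_1=S_2$ shows that $\rho\geq1$. The claim holds for supervisors with at most $n$ states iff $\rho=1$.\\

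\begin{theorem}\textnormal{For any plant and closed loop, let $S_1,S_2\in\N$ satisfy $S_1\preceq_{\T,\ell}S_2$. If $\ell\geq|S_1|(\chi(S_2)-1)$, then $\chi(S_1)\leq\chi(S_2)$. Consequently $\rho(n,\T,\ell)\leq\max\{1,n^2/(n+\ell)\}$.\hfill$\Box$}\end{theorem}
Proof: Let $Y_1,\dots,Y_k$ be a minimum control cover on $S_2$, with the initial state in $Y_1$. For all $i$ and $\sigma$, choose $\kappa(i,\sigma)$ such that $Y_{\kappa(i,\sigma)}$ contains all $\sigma$-successors of $Y_i$. Extend $\kappa$ to strings. Then $\delta_2(x)\in Y_{\kappa(1,x)}$ for all $x\in L(S_2)$. Let
\[\Pi:=\{(\delta_1(x),\kappa(1,x))\mid x\in L(S_1)\},\qquad X_i:=\{z\mid(z,i)\in\Pi\}.\]
The nonempty sets $X_i$ cover the states of $S_1$. They satisfy condition 2) of Definition 1, because the $\sigma$-successors of $X_i$ lie in $X_{\kappa(i,\sigma)}$.

Regard $\Pi$ as a graph with edges $(z,i)\to(\delta_1(z,\sigma),\kappa(i,\sigma))$. Let $\Pi_0$ consist of the pairs given by strings of $K$. It contains the initial pair, and $|\Pi_0|\geq|S_1|$ by normality. A shortest path from $\Pi_0$ to any pair of $\Pi$ has length at most $|\Pi|-|\Pi_0|\leq|S_1|(k-1)\leq\ell$. So each $(z,i)\in\Pi$ is given by a string $st\in L(S_1)$ with $s\in K$ and $|t|\leq\ell$. By Definition 2, $I_1(z)\subseteq I_2(y)$ for the state $y=\delta_2(st)\in Y_i$.

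If two states of $X_i$ passed opposite basic tests, then so would states of $Y_i$, which is impossible. Hence condition 1) holds and $\chi(S_1)\leq k$.

Finally, if $\chi(S_1)>k$ and $|S_1|\leq n$, then $\ell<n(k-1)$ by what we have just proved. Thus $k>(n+\ell)/n$ and $\chi(S_1)/k<n^2/(n+\ell)$.\hfill$\blacksquare$\\

The proof does not use feasibility. It also shows that the comparison of full and partial observation in Corollary 1 of \cite{Su16} survives. There $S_1$ is isomorphic to its product with the plant. So $L(S_1)=K$, and all strings that reach one state of $S_1$ belong to the same basic tests. Definition 2 then holds for the basic tests and every $\ell$.

Next we show that enough tests can replace lookahead altogether.\\

\begin{theorem}\textnormal{For any plant, suppose that $K$ is the closed behavior of an $m$-state automaton. Let $\T_n$ consist of the basic tests and all singletons $\{s\}$ with $s\in K$ and $|s|<mn$. Then $\rho(n,\T_n,0)=1$. For a fixed plant and closed loop, $|\T_n|=2^{O(n)}$.\hfill$\Box$}\end{theorem}
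Proof: Let $|S_1|\leq n$ and $S_1\preceq_{\T_n,0}S_2$. Each state $z$ of $S_1$ is reached by some $s_z\in K$ with $|s_z|<mn$, as we see by taking a shortest path in the product of $S_1$ with the automaton for $K$. Put $h(z):=\delta_2(s_z)$. Then $I_1(z)\subseteq I_2(h(z))$.

If $s\in K$ reaches $z$, then $\delta_2(s)$ must pass the test $\{s_z\}$, so $\delta_2(s)=h(z)$. Since every transition of $S_1$ is used by a string of $K$, it follows that $\delta_1(z,\sigma)=z'$ implies $\delta_2(h(z),\sigma)=h(z')$. Hence $\delta_2(x)=h(\delta_1(x))$ for all $x\in L(S_1)$. Thus $S_1\preceq_{\T_n,\ell}S_2$ for every $\ell$, and Theorem 2 applies. The bound on $|\T_n|$ follows by counting strings.\hfill$\blacksquare$

\section{Information that is necessary for monotonicity}
In this section we show that Theorems 2 and 3 are tight at the same time. Let $\Delta$ be an alphabet of five letters and let $\Sigma:=\Delta\,\dot\cup\,\{\#,a,b,c,d,e\}$, with all events observable and controllable. Let $G_*$ be the four-state plant with all states marked and
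\[L(G_*)=\overline{\Delta^*\,\#\,a^*\,\{b,\,dc,\,ec\}}.\]
The control objective is only to disable $c$ after $d$, namely
\[K=K_m=\overline{\Delta^*\,\#\,a^*\,\{b,\,d,\,ec\}}.\]
The four-state automaton for $K$ belongs to $\N$. We call the part of a string before $\#$ its \emph{key}.\\

\begin{theorem}\textnormal{There are constants $\mu>0$ and $n_0$ such that, for $G_*$ and this closed loop, for all $n\geq n_0$, all $\ell\geq0$ and every test family $\T$ with $|\T|\leq2^{\mu n}$,
\[\rho(n,\T,\ell)\geq\frac{n^2}{12800\,(n+\ell)}.\]
\hfill$\Box$}\end{theorem}

The plan is as follows. The supervisor $S_2$ runs a short counter, which starts at an offset computed from the key. A control cover can ignore this offset. The supervisor $S_1$ imitates $S_2$ except on one key $u$, after which it runs a long counter that cannot be compressed. Outside the closed loop the two counters drift apart, but only slowly. Within the lookahead, the drift looks like a different starting offset. For this to deceive all tests, every test that involves $u$ must also involve keys of all other offsets. We arrange that first.\\

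Identify $\Delta$ with the five matrices
\[\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&\pm1\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\\pm1&1\end{pmatrix}.\]
Let $q-1$ be an odd prime. These matrices generate $SL_2(\mathbb{F}_{q-1})$, which acts 2-transitively on the projective line $\Omega$, a set of $q$ points. By Selberg's theorem the corresponding Cayley graphs form a family of expanders; see \cite[Ch.~4]{Lu94}. Since $\Delta$ contains the identity, and every irreducible representation occurs in the regular one, this can be stated as follows.
\begin{itemize}
\item[(E)] There is $\lambda\in(0,1)$, independent of $q$, such that in every finite-dimensional orthogonal representation of $SL_2(\mathbb{F}_{q-1})$ the average of the five elements of $\Delta$ has norm at most $\lambda$ on the orthogonal complement of the invariant vectors.
\end{itemize}
Fix $\omega_0\in\Omega$. For a permutation $\pi$ of $\Omega$, the \emph{key automaton} has state set $\Omega$ and initial state $\omega_0$, and $\gamma\in\Delta$ leads from $\omega$ to $\pi(\gamma\omega)$. Let $f_\pi(w)$ be the state reached by $w\in\Delta^*$. The transitions generate a finite group that contains $\pi$, and hence every $\gamma$. So the key automaton is strongly connected.\\

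\begin{proposition}\textnormal{There is $\mu_0>0$ such that the following holds for all large $q$ with $q-1$ prime. For any sets $W_1,\dots,W_\tau\subseteq\Delta^{2q}$ with $1\leq\tau\leq2^{\mu_0q}$, there are a permutation $\pi$ and a key $u\in\Delta^{2q}$ such that $f_\pi(W_i)=\Omega$ whenever $u\in W_i$.\hfill$\Box$}\end{proposition}
Proof: 1. At most $\binom{q}{q/2}(q/2)!=q!/(q/2)!$ permutations agree with a given one at more than $q/2$ points. A greedy choice therefore gives a set $\mathcal{P}$ of permutations, any two of which agree at no more than $q/2$ points, with $|\mathcal{P}|\geq(q/2)!\geq2^q$ for large $q$.

2. For $w$ uniform in $\Delta^{2q}$, let $\phi_{\pi,\omega}(w):=\mathbf{1}[f_\pi(w)=\omega]-1/q$. Put $\eta:=1-(1-\lambda)^2/2<1$. We claim that, for distinct $\pi,\pi'\in\mathcal{P}$ and all $\omega,\omega'\in\Omega$,
\begin{equation}\label{eq:corr}
\big|\mathbb{E}[\phi_{\pi,\omega}\,\phi_{\pi',\omega'}]\big|\leq\eta^q.
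\end{equation}
Let $V\subseteq\mathbb{R}^\Omega$ be the space of vectors with sum zero, and let $v_\omega\in V$ be the indicator vector of $\omega$ minus the constant $1/q$. Then $\|v_\omega\|\leq1$ and $\phi_{\pi,\omega}(w)=\langle v_\omega,v_{f_\pi(w)}\rangle$. On $V\otimes V$ define $A:=\frac15\sum_{\gamma\in\Delta}\gamma\otimes\gamma$ and the orthogonal map $U:=\pi\otimes\pi'$. The letters of $w$ are independent, so
\[\mathbb{E}[\phi_{\pi,\omega}\,\phi_{\pi',\omega'}]=\big\langle v_\omega\otimes v_{\omega'},\,(UA)^{2q}(v_{\omega_0}\otimes v_{\omega_0})\big\rangle.\]
View $V\otimes V$ as the matrices with zero row and column sums. By 2-transitivity, its invariant vectors are the multiples of the unit vector $\psi:=(\mathrm{Id}-J/q)/\sqrt{q-1}$, where $J$ is the all-ones matrix. If $\pi$ and $\pi'$ agree at $g$ points, then $\langle\psi,U\psi\rangle=(g-1)/(q-1)$, which has absolute value at most $1/2$.

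Let $H$ be the orthogonal projection onto $\psi$. Following \cite{RV05}, write $A=(1-\lambda)H+\lambda C$ with $C:=H+(A-H)/\lambda$. By (E), $\|C\|\leq1$. Expanding $AUA$ and using $\|HUH\|\leq1/2$ gives
\[\|AUA\|\leq\tfrac12(1-\lambda)^2+2\lambda(1-\lambda)+\lambda^2=\eta.\]
Since $(UA)^{2q}=(U\cdot AUA)^q$, inequality (\ref{eq:corr}) follows.

3. Put $\mu_0:=\frac12\min\{\frac12,\log_2(1/\eta)\}$. For large $q$ we have $\eta^q\leq1/(4\tau q^2)$ and $4\tau^2q^2<2^q$. Call $W_i$ \emph{large} if its probability is at least $1/(2\tau)$. The other sets have total probability less than $1/2$, so we can choose $u$ outside all of them.

Let $W_i$ be large, and suppose that exactly $N$ permutations $\pi\in\mathcal{P}$ have $f_\pi(W_i)\neq\Omega$. For each of them choose a missed point $\omega_\pi$, and let $\Phi$ be the sum of the $N$ functions $\phi_{\pi,\omega_\pi}$. Then $\Phi=-N/q$ on $W_i$. By (\ref{eq:corr}),
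\[\frac{N^2}{2\tau q^2}\leq\mathbb{E}[\Phi^2]\leq N+N^2\eta^q\leq N+\frac{N^2}{4\tau q^2}.\]
So $N\leq4\tau q^2$. All large sets together exclude at most $4\tau^2q^2<|\mathcal{P}|$ permutations. Any remaining $\pi$ has the required property.\hfill$\blacksquare$\\

The part of a string after $\#$ is read by a \emph{ring automaton}. It is specified by a ring $\Z_N$, a map $\hat b:\Z_N\to\Z_N$, and disjoint sets $Q_d,Q_e\subseteq\Z_N$. For $i\in\Z_N$ put $i^\epsilon:=i$. For $\alpha\in\{d,e\}$, let $i^\alpha:=i$ if $i\in Q_\alpha$, and otherwise let $i^\alpha$ be a new state, different for each pair $(i,\alpha)$. There is one further state $\bot$. The transitions are, for all $i\in\Z_N$,
\[i\xrightarrow{a}i+1,\qquad i\xrightarrow{b}\hat b(i),\qquad i\xrightarrow{d}i^d,\qquad i\xrightarrow{e}i^e,\qquad i^e\xrightarrow{c}\bot.\]
There are at most $3N+1$ states, and no state is both of the form $i^d$ and of the form $j^e$. From any ring state, all strings of $a^*\{b,d,ec\}$ are defined and together use every transition, while no string of $a^*dc$ is defined.

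Let $k\geq1$, let $r:=10k$, and let $p$ be a positive multiple of $r$. For $j\in\Z_r$ let $\|j\|$ be its cyclic distance from $0$. We use two ring automata.
\begin{itemize}
\item $B_1$ has ring $\Z_p$, $Q_e=\{0\}$ and $Q_d=\{5k\}$. The map $\hat b$ sends $p-1$ to $0$ and fixes all other points. On $a$ and $b$, this ring is \v{C}ern\'y's automaton.
\item $B_2$ has ring $\Z_r$, $Q_e=\{j\mid\|j\|\leq k\}$ and $Q_d=\{j\mid\|j-5k\|\leq k\}$. The map $\hat b$ is the identity.
\end{itemize}

Now let $\T$ be a test family, and let $q\geq2k+1$ be as in Proposition 1, with $4r|\T|\leq2^{\mu_0q}$. For $R\in\T$, $j\in\Z_r$ and $\beta\in\{\epsilon,b,d,e\}$ put
\[W(R,j,\beta):=\{w\in\Delta^{2q}\mid(\exists m\geq0)\ m\equiv j\ (\mathrm{mod}\ r)\,\wedge\,w\#a^m\beta\in R\}.\]
Apply Proposition 1 to these $4r|\T|$ sets to obtain $\pi$ and $u$, and write $f:=f_\pi$. Since $q\geq2k+1$, we can choose a surjective \emph{offset} map $o:\Omega\to\{j\in\Z_r\mid\|j\|\leq k\}$ with $o(f(u))=0$. We define two supervisors, with all states marked.
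\begin{itemize}
\item $S_2$ consists of the key automaton and $B_2$. The event $\#$ leads from $\omega\in\Omega$ to the ring state $o(\omega)$.
\item $S_1$ consists of a copy of $S_2$, the automaton $B_1$, and one state $[v]$ for each prefix $v$ of $u$. The initial state is $[\epsilon]$. A letter $\gamma\in\Delta$ leads from $[v]$ to $[v\gamma]$ if $v\gamma$ is a prefix of $u$, and otherwise to the state $f(v\gamma)$ of the copy. The event $\#$ leads from $[u]$ to the ring state $0$ of $B_1$, and from every other $[v]$ to the ring state $o(f(v))$ of the copy.\\
\end{itemize}

\begin{proposition}\textnormal{Both supervisors belong to $\N$ and have at most $3q+6p+3$ states. Moreover, $\chi(S_1)\geq p$ and $\chi(S_2)\leq32k$.\hfill$\Box$}\end{proposition}
Proof: 1. In both supervisors every string of $\Delta^*\#$ reaches a ring state. So both have the closed-loop behaviors $(K,K_m)$. Feasibility is immediate, since all events are observable and controllable.

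In $S_2$ every state of $\Omega$ is reached by a key. The same holds in the copy inside $S_1$, because the key automaton is strongly connected and every proper extension of $u$ in $\Delta^*$ leads into the copy. Hence the strings of $K$ use all transitions, and both supervisors are normal. Their sizes satisfy
\[|S_2|\leq|S_1|\leq(q+3r+1)+(3p+1)+(2q+1)\leq3q+6p+3.\]
In both supervisors $M$ and $T$ are true everywhere, and only $c$ is ever disabled. It is enabled exactly at the states $i^e$ and disabled exactly at the states $i^d$.

2. Take distinct ring states $i,i'$ of $B_1$, with gap $g=i'-i\in\{1,\dots,p-1\}$ modulo $p$. If $g<5k$, use a power of $a$ to move $i'$ to $p-1$, and apply $b$. This increases the gap by one. If $g>5k$, move $i$ to $p-1$ and apply $b$. This decreases the gap by one. After repeating this until the gap is $5k$, a power of $a$ leads the pair to $0=0^e$ and $5k=(5k)^d$, which are inconsistent. By the separation rule, $\chi(S_1)\geq p$.

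3. On $S_2$ take the cells $\Omega$, $\{\bot\}$ and
\[Y_{j,\alpha}:=\{i^\alpha\mid i\in\Z_r,\ \|i-j\|\leq k\},\qquad j\in\Z_r,\ \alpha\in\{\epsilon,d,e\}.\]
No state of $Y_{j,d}$ enables $c$, and no state of $Y_{j,e}$ disables it. The cell $Y_{j,\epsilon}$ has diameter $2k$, while $Q_e$ and $Q_d$ are at distance $3k$, so it does not meet both. Thus the states in each cell are consistent.

The successors of $\Omega$ lie in $\Omega$ under $\Delta$, and in $Y_{0,\epsilon}$ under $\#$. The successors of $Y_{j,\alpha}$ under $a$, $b$, $d$, $e$ and $c$ lie in $Y_{j+1,\epsilon}$, $Y_{j,\epsilon}$, $Y_{j,d}$, $Y_{j,e}$ and $\{\bot\}$ respectively. So these cells form a control cover, and $\chi(S_2)\leq3r+2\leq32k$.\hfill$\blacksquare$\\

\begin{proposition}\textnormal{The supervisors constructed above satisfy $S_1\preceq_{\T,(k-1)p}S_2$.\hfill$\Box$}\end{proposition}
Proof: Let $x=st\in L(S_1)$ with $s\in K$ and $|t|\leq(k-1)p$.

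1. Suppose that $x$ does not begin with $u\#$, or equivalently that $\delta_1(x)$ lies outside $B_1$. Let $h$ send each state $[v]$ to $f(v)$, and each state of the copy to its original. The map $h$ preserves the initial state and all transitions between states outside $B_1$, and no transition leaves $B_1$. So every string that reaches $\delta_1(x)$ in $S_1$ reaches $h(\delta_1(x))$ in $S_2$. Hence $x\in L(S_2)$ and $I_1(\delta_1(x))\subseteq I_2(\delta_2(x))$.

2. From now on let $x=u\#y$. After $u\#$, the supervisors are at the ring state $0$ of $B_1$ and of $B_2$ respectively. Call a use of the $b$-transition from $p-1$ to $0$ in $B_1$ a \emph{slip}. The string $s$ contains at most one $b$. Two slips are separated by at least $p-1$ occurrences of $a$, so at most $k-1$ slips occur during $t$. Thus the run on $x$ has at most $k$ slips.

Let $i\in\Z_p$, $0\leq\nu\leq k$ and $j:=(i-\nu)\bmod r$, which is well defined because $r$ divides $p$. If $i$ lies in the set $Q_e$ of $B_1$, then $j$ lies in the set $Q_e$ of $B_2$, and likewise for $Q_d$. Therefore, for $\alpha,\alpha'\in\{\epsilon,d,e\}$,
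\begin{equation}\label{eq:merge}
i^\alpha=i^{\alpha'}\textrm{ in }B_1\quad\Rightarrow\quad j^\alpha=j^{\alpha'}\textrm{ in }B_2.
\end{equation}

We claim that after each prefix of $y$ the run of $B_2$ is defined, and that either both automata are at $\bot$, or they are at states $i^\alpha$ and $j^\alpha$ with $j=(i-\nu)\bmod r$, where $\nu$ is the number of slips so far. This holds initially. No event follows $\bot$, so consider a step from $(i^\alpha,j^\alpha)$.
\begin{itemize}
\item If the event is $c$, then $i^\alpha=i^e$. By (\ref{eq:merge}), $j^\alpha=j^e$, and both automata move to $\bot$.
\item For any other event we have $i^\alpha=i$, and so $j^\alpha=j$ by (\ref{eq:merge}). The new pair is $(i+1,j+1)$ for $a$, $(i+1,j)$ for a slip, $(i,j)$ for any other $b$, $(i^d,j^d)$ for $d$, and $(i^e,j^e)$ for $e$.
\end{itemize}
This proves the claim. In particular, $x\in L(S_2)$.

3. It remains to compare the tests at the end of $x$. Suppose that both automata are at $\bot$. Every string of $K$ that reaches $\bot$ in $B_1$ ends in $c$, and so it reaches $\bot$ in $S_2$. The inclusion follows.

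Otherwise the states are $i^\alpha$ and $j^\alpha$ as in the claim. Let $i^\alpha$ pass $R\in\T$. Then it is reached by a string $u\#a^m\beta\in R$ with $\beta\in\{\epsilon,b,d,e\}$. Put $\alpha':=\epsilon$ if $\beta=b$, and $\alpha':=\beta$ otherwise. Reading $a^m\beta$ in $B_1$ shows that $i^{\alpha'}=i^\alpha$ and that $i-m$ is $0$ or $1$ modulo $p$. Hence $j-m$ is $-\nu$ or $1-\nu$ modulo $r$. So $\|j-m\|\leq k$, and $j-m$ is a value of the offset map.

The set $W(R,m\bmod r,\beta)$ contains $u$, so $f$ maps it onto $\Omega$. It therefore contains a key $w$ with $o(f(w))=j-m$. By the definition of this set, $w\#a^{m'}\beta\in R$ for some $m'\equiv m\pmod r$. In $S_2$ this string reaches $(j-m+m')^{\alpha'}=j^{\alpha'}$, which equals $j^\alpha$ by (\ref{eq:merge}). Thus $j^\alpha$ passes $R$, as required.\hfill$\blacksquare$\\

\noindent Proof of Theorem 4: Put $\mu:=\mu_0/40$ and $k:=1+\lceil20\ell/n\rceil$, so that $k\leq20(n+\ell)/n$. If $k>n/200$, then $n^2/(n+\ell)<4000$, and the bound follows from $\rho\geq1$.

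Otherwise $r=10k\leq n/20$. Choose a multiple $p$ of $r$ in $[n/20,n/10]$ and, by Bertrand's postulate, a prime $q-1$ in the same interval. Then $q\geq2k+1$ and $(k-1)p\geq\ell$. For all $n$ above an absolute constant, $q$ is large enough for Proposition 1, and
\[4r|\T|\leq\frac n5\,2^{\mu_0n/40}\leq2^{\mu_0q},\qquad3q+6p+3\leq\frac{9n}{10}+6\leq n.\]
By Propositions 2 and 3 there are $S_1,S_2\in\N$ with at most $n$ states such that $S_1\preceq_{\T,\ell}S_2$ and
\[\frac{\chi(S_1)}{\chi(S_2)}\geq\frac{n/20}{32k}\geq\frac{n^2}{12800\,(n+\ell)}.\]
\hfill$\blacksquare$\\

We can now answer \textbf{Q2} for the orders of Definition 2.\\

\begin{corollary}\textnormal{For the plant $G_*$ and its closed loop above, the following hold.
\begin{enumerate}
\item If $n\geq n_0$ and $|\T|\leq2^{\mu n}$, then $\rho(n,\T,\ell)=\Theta(\max\{1,n^2/(n+\ell)\})$, with absolute constants.
\item If $n\geq n_0$ and $\rho(n,\T,\ell)=1$, then $\ell\geq n^2/12800-n$ or $|\T|>2^{\mu n}$. Conversely, $\rho=1$ holds with the basic tests and $\ell=n^2-n$, and also with $2^{O(n)}$ tests and $\ell=0$.
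\item For every fixed $\T$ and $\ell$, there are $S_1,S_2\in\N$ with $S_1\preceq_{\T,\ell}S_2$, $\chi(S_2)\leq64$ and $\chi(S_1)$ arbitrarily large.\hfill$\Box$
\end{enumerate}}\end{corollary}
Proof: Statements 1) and 2) follow from Theorems 2, 3 and 4. For 3), let $n$ grow in the proof of Theorem 4. Eventually $|\T|\leq2^{\mu n}$ and $k\leq2$, so $\chi(S_2)\leq64$ while $\chi(S_1)\geq n/20$.\hfill$\blacksquare$

\section{Conclusions}
The enabling, disabling and marking information seen along closed-loop strings does not determine how far a normal supervisor can be reduced. A control cover must also respect the strings that the supervisor can read but the plant cannot generate, and normality does not remove them. We have measured the cost of accounting for these strings in an order that compares tests by inclusion. For normal $n$-state supervisors of one fixed plant, such an order guarantees the monotonicity claim only with quadratic lookahead or exponentially many tests, and either resource is enough. With at most $2^{\mu n}$ tests and lookahead $\ell$, the worst ratio of cover numbers on that plant is $\Theta(\max\{1,n^2/(n+\ell)\})$. We have not optimized the constants, and the lower bound does not address comparisons outside Definition 2.

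\end{document}
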